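# SUFFICIENCY AND MOST POWERFUL TESTS OF A SINGLE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mussmann (1988, *Ann. Inst. Statist. Math.*, **40**, 715–726) characterized sufficiency for $k$ probability measures by tests of all levels, a mixture of $k-1$ of the measures being tested against the remaining one. We determine which levels are needed when $k\ge3$ and the measures are linearly independent on every non-null event. For Mussmann's testing problems, a set of levels suffices in all such models iff its closure contains $[0,1/2]$. If the mixture may also contain the alternative, the single level $1/2$ suffices. No other single level suffices in all such models, even if both hypotheses are arbitrary mixtures. For arbitrary mixtures and a level $\alpha<1/2$, what may be discarded is exactly the position of the likelihood vector inside an intersection of halfspace depth regions. The probability of guessing correctly between two mixtures then decreases by at most $(\sqrt{1/2}-\sqrt\alpha)^2$, and nothing is lost if two of the measures have total variation distance greater than $(1-2\alpha)/(1-\alpha)$. Examples show that both constants are best possible for every $k\ge3$.

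*Key words and phrases:* Sufficiency, most powerful test, mixture, Jensen's inequality, halfspace depth, deficiency.

## 1. Introduction

Consider a model consisting of probability measures $P_1,\dots,P_k$ on $(\Omega,\mathscr A)$, together with a sub-σ-algebra $\mathscr S$. Write $\mu$ for the average of the $P_i$ and $p_i$ for their $\mu$-densities. The vector $X=(p_1,\dots,p_k)/k$ takes its values in the simplex $\Delta$ of probability vectors, whose vertices are $e_1,\dots,e_k$. For $a\in R^k$ let
$$P_a=\sum_i a_iP_i,\qquad H_a=\{\langle a,X\rangle>0\}.$$
The measures $P_q$ with $q\in\Delta$ are the *mixtures*. With $P(\varphi)=\int\varphi\,dP$, the best power at level $\alpha\in(0,1)$ for testing $P_q$ against $P_r$ is
$$\beta(\alpha;q,r)=\max\{P_r(\varphi):\ \varphi\text{ test},\ P_q(\varphi)\le\alpha\}.$$
Let $\beta_{\mathscr S}$ be the same maximum over $\mathscr S$-measurable tests. By Corollary 2.8 of Mussmann (1988), $\mathscr S$ is sufficient iff
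$$\beta_{\mathscr S}(\alpha;q,e_i)=\beta(\alpha;q,e_i)\quad\text{for all } i\ge2\text{ and all }q\in\Delta\text{ with }q_i=0\tag{1.1}$$
holds at every level $\alpha$. The case $k=2$ is due to Pfanzagl (1974). The later characterizations by tests known to us also involve the whole range of levels or of prior probabilities (see Liese and Vajda (2006), Liese (2012) and, for quantum states, van Luijk and Wilming (2026)). A single level occurs in Pfanzagl's (1968) characterization of exponential families, but there all sample sizes are used.

For $k\ge3$ the mixing weights in (1.1) are a second continuous parameter, and we ask whether they can replace the level. Call $\mathscr S$ *$\alpha$-sufficient* if $\beta_{\mathscr S}(\alpha;q,r)=\beta(\alpha;q,r)$ for all $q,r\in\Delta$. Call the model *locally independent* if $\mu(\langle a,X\rangle=0)=0$ for every $a\ne0$. Let $d(P,Q)=\sup_A|P(A)-Q(A)|$. For locally independent models with $k\geq3$ the answer is as follows.

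- The levels above $1/2$ can be omitted from (1.1), but in general no interval below $1/2$ can (Theorems 2.4 and 3.2). If the restriction $q_i=0$ is dropped, the level $1/2$ and three alternatives $P_i$ are enough (Theorem 2.4).
- For $\alpha<1/2$, an $\alpha$-sufficient σ-algebra is one that determines $X$ outside a certain convex set. It is automatically $\gamma$-sufficient for all $\gamma<\alpha$ (Theorem 2.2).
- Such a σ-algebra is sufficient if $d(P_i,P_j)>(1-2\alpha)/(1-\alpha)$ for some $i,j$ (Corollary 2.1). In any case it loses at most $(\sqrt{1/2}-\sqrt\alpha)^2$ in the guessing problem of Morse and Sacksteder (1966) for two mixtures (Theorem 2.3). Neither constant can be improved (Theorem 3.1).

The proofs combine Mussmann's use of equality in Jensen's inequality with a connectedness argument of the kind familiar from ham sandwich theorems. Several of the results need only the following condition, which also admits discrete models.

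$(\mathrm A_\alpha)$ *For all $x,y\in R^k$ there are $a\in R^k$ and $i$ with $\langle a,x\rangle=\langle a,y\rangle=0$ and $P_i(H_a)>\alpha$.*

This condition becomes weaker as $\alpha$ decreases, and it passes from a model to every larger finite model. Call an event *flat* if the restrictions of the $P_i$ to it span at most two dimensions. We shall use the following consequence of Fubini's theorem: for a linear subspace $V\subset R^k$,
$$\{\langle a,X\rangle=0\}=\{X\in V\}\quad\mu\text{-a.e., for Lebesgue almost all }a\in V^\perp.\tag{1.2}$$

**LEMMA 1.1.** *Let $k\ge3$ and $0<\alpha\le1/2$. Each of the following conditions implies $(\mathrm A_\alpha)$.*

(a) *Every flat event is $\mu$-null.*

(b) *Every flat event $B$ satisfies $\min_iP_i(B)<1-2\alpha$.*

(c) *Three of the $P_i$ have mutual distances greater than $(1+\alpha)/2$.*

PROOF. Given $x,y$, take a two-dimensional subspace $V$ containing both, and $a\in V^\perp$ as in (1.2). The event $B=\{X\in V\}$ is flat, and $H_a\cup H_{-a}=B^c$ a.e.

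(a) If neither $a$ nor $-a$ has the property required in $(\mathrm A_{1/2})$, then $P_i(H_a)=P_i(H_{-a})=1/2$ for all $i$. Hence $k\int|\langle a,X\rangle|\,d\mu=P_a(H_a)-P_a(H_{-a})=0$, which contradicts $\mu(B)=0$.

(b) For some $i$ we have $P_i(H_a)+P_i(H_{-a})>2\alpha$.

(c) Let the three measures be $P_1,P_2,P_3$. Choose instead a vector $a\ne0$ orthogonal to $x,y$ and supported on $\{1,2,3\}$. After renumbering and scaling, $a_1=1=\max_i|a_i|$. Then
$$P_1(H_a^c)\le P_1(p_1\le p_2+p_3)\le\int\big(\min\{p_1,p_2\}+\min\{p_1,p_3\}\big)d\mu<1-\alpha .\qquad\square$$

*Examples 1.* (a) A locally independent model with $k\ge3$ satisfies $(\mathrm A_{1/2})$, and the distribution of $X$ has no atoms. Linearly independent real analytic densities on a connected open set form a locally independent model.

(b) Linear independence alone will not do. Under $P_0$, let $\xi$ equal $0$ with probability $1/2$ and otherwise be uniform on the unit ball of $R^k$. Put $dP_i=(1+\xi_i)\,dP_0$. Every mixture gives probability $1/2$ to $\{\xi=0\}$. So a most powerful test of level $1/2$ for $P_q$ against $P_r$ can be based on the sign of $\langle r-q,\xi\rangle$. The statistic $\xi/|\xi|$, with $0/0=0$, is therefore $1/2$-sufficient, but it is not sufficient.

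## 2. Sufficiency and tests of one level

Conditional expectations refer to $\mu$. Put $X'=E(X|\mathscr S)$, and recall that sufficiency of $\mathscr S$ is equivalent to $X=X'$ a.e. Let $\psi$ be a regular conditional distribution of $X$ given $\mathscr S$, and define
$$\nu=\int\psi(\omega,\cdot)\otimes\psi(\omega,\cdot)\,\mu(d\omega)$$
on $\Delta\times\Delta$. A point $(x,y)$ of the support of $\nu$ with $x\ne y$ will be called a *confounded pair*.

We say that $a\in R^k$ is *preserved* if some $\mathscr S$-measurable test maximizes $P_a(\varphi)$ among all tests. This means that $E\langle a,X\rangle^+=E\langle a,X'\rangle^+$, and it holds for $a$ iff it holds for $-a$. The first lemma is an elementary case of equality in Jensen's inequality (cf. Mussmann (1988), Proposition 2.1).

**LEMMA 2.1.** (a) *$\mathscr S$ is sufficient iff there is no confounded pair.*

(b) *A vector $a$ is preserved iff there is no confounded pair with $\langle a,x\rangle>0>\langle a,y\rangle$.*

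PROOF. (a) Both statements say that $\psi(\omega,\cdot)$ is a point mass for almost all $\omega$.

(b) We have
$$E(\langle a,X\rangle^+|\mathscr S)-\langle a,X'\rangle^+=\min\{E(\langle a,X\rangle^+|\mathscr S),\,E(\langle a,X\rangle^-|\mathscr S)\}.$$
The right side vanishes a.e. iff $\{(x,y):\langle a,x\rangle>0>\langle a,y\rangle\}$ is $\nu$-null. This set is open, so it is null iff it misses the support of $\nu$. $\square$

Let $\Delta^\circ$ be the set of vectors in $\Delta$ with positive coordinates. For $q\in\Delta^\circ$ and $a\in R^k$ put
$$m(\alpha;q,a)=\max\{P_a(\varphi):\ \varphi\text{ test},\ P_q(\varphi)=\alpha\},$$
and define $m_{\mathscr S}$ with $\mathscr S$-measurable tests. Both functions are Lipschitz in $a$ and concave in $\alpha$, hence continuous in $\alpha\in(0,1)$.

**LEMMA 2.2.** (a) *$\beta$ and $\beta_{\mathscr S}$ are continuous on $(0,1)\times\Delta\times\Delta$.*

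(b) *$\mathscr S$ is $\alpha$-sufficient iff $m_{\mathscr S}(\alpha;q,a)=m(\alpha;q,a)$ for all $q\in\Delta^\circ$ and $a\in R^k$. In particular, $\alpha$-sufficiency and $(1-\alpha)$-sufficiency are equivalent.*

(c) *If $\mathscr S$ is $\alpha$-sufficient and $P_q(H_a)\le\alpha\le1-P_q(H_{-a})$ for some $q\in\Delta^\circ$, then $a$ is preserved.*

PROOF. (a) A test of level $\alpha$ for $P_q$ becomes a test of level $\tilde\alpha$ for $P_{\tilde q}$ on multiplication by $\min\{1,\tilde\alpha/(\alpha+\|q-\tilde q\|_1)\}$. Moreover, $|P_r(\varphi)-P_{\tilde r}(\varphi)|\le\|r-\tilde r\|_1$.

(b) In $\beta$ and $\beta_{\mathscr S}$ we may require $P_q(\varphi)=\alpha$, since mixing a test with the constant $1$ does not decrease its power. If $q\in\Delta^\circ$ and $\varepsilon>0$ is small, then $r=(q+\varepsilon a)/(1+\varepsilon\sum a_i)$ lies in $\Delta$. On the tests with $P_q(\varphi)=\alpha$, the power $P_r(\varphi)$ is a strictly increasing affine function of $P_a(\varphi)$. This gives the equivalence for $q\in\Delta^\circ$, and (a) covers the remaining $q$. For the last assertion replace $(\varphi,a)$ by $(1-\varphi,-a)$.

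(c) Some test with $P_q(\varphi)=\alpha$ equals $1$ on $H_a$ and $0$ on $H_{-a}$. Thus $m(\alpha;q,a)$ is the unrestricted maximum of $P_a(\varphi)$, and (b) applies. $\square$

The next proposition is the main step.

**PROPOSITION 2.1.** *Let $0<\alpha\le1/2$. Assume $(\mathrm A_\alpha)$, and let $\mathscr S$ be $\alpha$-sufficient.*

(a) *If $a$ is not preserved, then $P_q(H_a)>\alpha$ and $P_q(H_{-a})>\alpha$ for all $q\in\Delta^\circ$.*

(b) *Let $z$ lie in the open segment joining a confounded pair, and let $\langle a,z\rangle=0$. Then there is an event $H$ with $H_a\subset H\subset H_{-a}^c$ and $\alpha\le P_i(H)\le1-\alpha$ for all $i$.*

PROOF. (a) By Lemma 2.1 there is a confounded pair $(x,y)$ such that $a$ belongs to the convex set
$$W=\{c\in R^k:\langle c,x\rangle>0>\langle c,y\rangle\},$$
and no element of $W$ is preserved. By Lemma 2.2(c), each $(c,q)\in W\times\Delta^\circ$ satisfies one of the two mutually exclusive inequalities
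$$P_q(H_c)>\alpha,\qquad P_q(H_{-c})>1-\alpha .$$
By Fatou's lemma, $(c,q)\mapsto P_q(H_c)$ is lower semicontinuous, so each inequality defines an open subset of $W\times\Delta^\circ$. As this product is connected, one of the inequalities holds throughout.

Suppose it is the second. Then $P_q(H_c)<\alpha$ on $W\times\Delta^\circ$. Lower semicontinuity gives $P_i(H_c)\le\alpha$ for all $i$ and all $c$ in the closure of $W$. This closure contains every $c$ orthogonal to $x$ and $y$, because $c+\varepsilon a\in W$ for $\varepsilon>0$. That contradicts $(\mathrm A_\alpha)$. Hence $P_q(H_a)>\alpha$, and the same argument applies to $-a$.

(b) Let $(x,y)$ be the pair, and choose $c$ with $\langle c,z\rangle=0$ and $\langle c,x\rangle\neq0$. For small $\varepsilon>0$, the form $\langle a+\varepsilon c,\cdot\rangle$ vanishes at $z$ but not at $x$, so it has strictly opposite signs at $x$ and $y$. Thus $a+\varepsilon c$ is not preserved. Letting $q\to e_i$ in (a), we get $\alpha\le P_i(H_{a+\varepsilon c})\le1-\alpha$. As $\varepsilon\downarrow0$, these events converge pointwise to
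$$H=H_a\cup(\{\langle a,X\rangle=0\}\cap H_c).\qquad\square$$

**THEOREM 2.1.** *Under $(\mathrm A_{1/2})$, $\mathscr S$ is sufficient iff it is $1/2$-sufficient.*

PROOF. Sufficiency implies $\alpha$-sufficiency for every $\alpha$. Conversely, the disjoint events $H_a$ and $H_{-a}$ cannot both have probability greater than $1/2$. By Proposition 2.1(a) every $a$ is preserved, so there is no confounded pair. $\square$

For the other levels define
$$K_\alpha=\{x\in\Delta:\ P_i(\langle a,X\rangle\ge0)\ge\alpha\ \text{ for all } i\text{ and all }a\text{ with }\langle a,x\rangle\ge0\}.$$
This is the intersection of the regions of halfspace depth at least $\alpha$ for the $k$ distributions of $X$ (Tukey (1975); see Nagy, Schütt and Werner (2019) for a survey). If a vector $a$ shows that $x\notin K_\alpha$, then so does $a+\varepsilon(1,\dots,1)$ for small $\varepsilon>0$. Hence the complement of $K_\alpha$ in $\Delta$ is a union of open halfspaces, and $K_\alpha$ is compact and convex.

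**THEOREM 2.2.** *Let $0<\alpha<1/2$, and consider the condition*
$$X1_{\{X\notin K_\alpha\}}\ \text{ is a.e. equal to an }\mathscr S\text{-measurable map.}\tag{2.1}$$

(a) *Under $(\mathrm A_\alpha)$, an $\alpha$-sufficient $\mathscr S$ satisfies (2.1) and is $\gamma$-sufficient for all $\gamma\in(0,\alpha)$.*

(b) *If the distribution of $X$ has no atoms, (2.1) implies that $\mathscr S$ is $\alpha$-sufficient.*

PROOF. (a) Let $z$ lie in the open segment joining a confounded pair, and let $\langle a,z\rangle\ge0$. Proposition 2.1(b), applied to $a-\langle a,z\rangle(1,\dots,1)$, gives $P_i(\langle a,X\rangle\ge0)\ge\alpha$. So $z\in K_\alpha$, and by closedness both members of the pair lie in $K_\alpha$.

For almost all $\omega$, the support of $\psi(\omega,\cdot)\otimes\psi(\omega,\cdot)$ is contained in that of $\nu$. Hence $\psi(\omega,\cdot)$ is a point mass or is concentrated on $K_\alpha$. Since $K_\alpha$ is compact and convex, $X1_{\{X\notin K_\alpha\}}=X'1_{\{X'\notin K_\alpha\}}$ a.e. This proves (2.1).

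Now fix $\gamma<\alpha$, $q\in\Delta^\circ$ and $a\in R^k$. Put $L=\langle a,X\rangle/\langle q,X\rangle$, and choose $t$ with $P_q(L>t)\le\gamma\le P_q(L\ge t)$. If $P_q(L=s)=0$ and $P_q(L>s)\le\alpha$, then $a-sq$ is preserved by Proposition 2.1(a), so $\{L>s\}$ belongs to $\mathscr S$ up to a null set. Letting $s\downarrow t$, we get the same for $\{L>t\}$. This gives an $\mathscr S$-measurable maximizer of $P_{a-tq}$ whose size under $P_q$ is at most $\gamma$.

There is also one whose size is at least $\gamma$. If $P_q(L\ge t)<\alpha$, let $s\uparrow t$ and use $1_{\{L\ge t\}}$. Otherwise use an $\mathscr S$-measurable test attaining $m(\alpha;q,a)$. A convex combination of the two maximizers has size $\gamma$ and attains $m(\gamma;q,a)$. Lemma 2.2(b) completes the proof.

(b) Fix $q\in\Delta^\circ$ and $\gamma<\alpha$. Two independent copies of $X/\langle q,X\rangle$ are a.s. distinct. So, by Fubini's theorem, the above $L$ has an atomless distribution for almost all $a$. For such an $a$ choose $t$ with $P_q(L\ge t)=\gamma$, and put $c=a-tq$. Then $P_i(\langle c,X\rangle\ge0)<\alpha$ for some $i$, whence $\langle c,\cdot\rangle<0$ on $K_\alpha$. By (2.1),
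$$H_c=\{\langle c,X1_{\{X\notin K_\alpha\}}\rangle>0\}$$
belongs to $\mathscr S$ up to a null set. Its indicator attains $m(\gamma;q,a)$. By continuity, $m_{\mathscr S}=m$ extends to all $a$ and then to $\gamma=\alpha$. $\square$

**COROLLARY 2.1.** *Let $0<\alpha<1/2$. Assume $(\mathrm A_\alpha)$ and $\max_{i,j}d(P_i,P_j)>(1-2\alpha)/(1-\alpha)$. Then $\mathscr S$ is sufficient iff it is $\alpha$-sufficient.*

PROOF. Suppose $\mathscr S$ is $\alpha$-sufficient and $z$ is the midpoint of a confounded pair. Take two distinct indices, ordered so that $z_i\le z_j$, and write $z_i=uz_j$ with $0\le u\le1$. Apply Proposition 2.1(b) to $a=ue_j-e_i$. Then $p_i\le up_j$ on $H$ and $p_i\ge up_j$ off $H$. Hence $\alpha\le P_i(H)\le uP_j(H)\le u(1-\alpha)$, and
$$1-d(P_i,P_j)=\int\min\{p_i,p_j\}\,d\mu\ge P_i(H)+uP_j(H^c)\ge\alpha+\frac{\alpha^2}{1-\alpha}=\frac{\alpha}{1-\alpha}.$$
As the indices were arbitrary, this contradicts the assumption. $\square$

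**COROLLARY 2.2.** *Let $\mathscr P$ be a dominated family with at least three distinct members, and let $0<\alpha<1$. There is an $n_0$ such that, for $n\ge n_0$, a σ-algebra is sufficient for $\{P^n:P\in\mathscr P\}$ iff it is $\alpha$-sufficient for every finite subfamily.*

PROOF. We may assume $\alpha\le1/2$. The mutual distances of the $n$-th powers of three fixed members tend to $1$. By Lemma 1.1(c), Theorem 2.1 or Corollary 2.1 applies, for large $n$, to every finite subfamily containing these three. For dominated families, pairwise sufficiency implies sufficiency (Halmos and Savage (1949)). $\square$

*Examples 2.* (a) Take three members of a one-parameter exponential family, in increasing order of the natural parameter, and suppose that the natural statistic has no atoms. Then $p_3/p_1$ is a strictly convex function of $p_2/p_1$, and the model is locally independent. The tangents to this curve show that $X\notin K_\alpha$ a.e. By Theorems 2.1 and 2.2, any one level characterizes sufficiency.

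(b) Let $P_i=N(\eta\theta_i,I)$ on $R^2$, where $\theta_1,\theta_2,\theta_3$ are not collinear. The nontrivial events $\{\langle a,X\rangle\ge0\}$ are inverse images of closed halfplanes under
$$\omega\mapsto\big((e^{\eta\langle\theta_j-\theta_1,\omega\rangle}-1)/\eta\big)_{j=2,3}.$$
As $\eta\downarrow0$, this map converges locally uniformly to an invertible linear map. By compactness and Fatou's lemma, the infimum of the probabilities of those events that meet the disc $|\omega|\le1.64$ has lower limit at least $\Phi(-1.64)>0.05$, where $\Phi$ is the standard normal distribution function. For small $\eta$ the disc can therefore be collapsed to a point without any loss of power at level $0.05$, although its probability exceeds $0.73$.

We next bound the loss in other decision problems. For $q,r\in\Delta$ and $0\le b\le1$, the best probability of guessing correctly between $P_q$ and $P_r$ with prior $(1-b,b)$ is
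$$G(b;q,r)=\max_\varphi\{(1-b)P_q(1-\varphi)+bP_r(\varphi)\}.$$
Define $G_{\mathscr S}$ with $\mathscr S$-measurable tests. A decision rule with finitely many actions is a finite system of tests with sum $1$.

**THEOREM 2.3.** *Let $0<\alpha<1/2$. Assume $(\mathrm A_\alpha)$, and let $\mathscr S$ be $\alpha$-sufficient.*

(a) *For all $b,q,r$,*
$$G(b;q,r)-G_{\mathscr S}(b;q,r)\le\big(\sqrt{1/2}-\sqrt\alpha\big)^2 .$$

(b) *Suppose also that the distribution of $X$ has no atoms. For every decision rule with finitely many actions there is an $\mathscr S$-measurable rule such that, under each $P_i$, the two distributions of the action have distance at most $(1-2\alpha)^2$.*

PROOF. (a) By continuity we may assume $q,r\in\Delta^\circ$ and $0<b<1$. Put $a=br-(1-b)q$. The loss $g=G-G_{\mathscr S}$ equals $P_a(H_a)$ minus the maximum of $P_a(\varphi)$ over $\mathscr S$-measurable tests. If $g>0$, then $a$ is not preserved, so $s=P_q(H_a)>\alpha$ by Proposition 2.1(a).

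The test $(\alpha/s)1_{H_a}$ has size $\alpha$ under $P_q$. Lemma 2.2(b) therefore gives $g\le(1-\alpha/s)P_a(H_a)$. It follows that
$$b\,(P_q+P_r)(H_a)=s+P_a(H_a)\ge\alpha+g+(s-\alpha)+\frac{g\alpha}{s-\alpha}\ge(\sqrt\alpha+\sqrt g)^2 .$$
Interchanging the hypotheses yields the same lower bound for $(1-b)(P_q+P_r)(H_{-a})$. Hence
$$2\ge\Big(\frac1b+\frac1{1-b}\Big)(\sqrt\alpha+\sqrt g)^2\ge4(\sqrt\alpha+\sqrt g)^2 .$$

(b) Replacing a rule $\rho$ by $E(\rho|X)$ does not change the distribution of the action under any $P_i$. So let $\rho$ be a function of $X$, and put $B=\{X\in K_\alpha\}$. If $\mu(B)=0$, the assertion follows from (2.1). Assume $\mu(B)>0$.

Choose $c$ such that $\langle c,X\rangle$ has no atoms, and let $s,t$ be the minimum and maximum of $\langle c,\cdot\rangle$ on $K_\alpha$. Both $\{\langle c,X\rangle\le s\}$ and $\{\langle c,X\rangle\ge t\}$ have $P_i$-probability at least $\alpha$. Thus
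$$P_i(B)\le1-2\alpha.\tag{2.2}$$

Next let $z\in K_\alpha$. By (1.2), almost all $a$ orthogonal to $z$ satisfy $\alpha\le P_i(H_a)\le1-\alpha$ for all $i$. Since $P_a(H_a)\ge0$, we get $\alpha\sum a_i^-\le(1-\alpha)\sum a_i^+$. By continuity this holds for every $a$ orthogonal to $z$. The choice $a=z_je_i-z_ie_j$ gives $z_i\le\tau z_j$, where $\tau=(1-\alpha)/\alpha$.

On $B$, therefore, $f=p_i/p_1$ lies in $[1/\tau,\tau]$. Let $v$ be its mean under $P_1(\cdot|B)$. Bounding $(f-v)^+$ by its chord over this interval, we obtain
$$d\big(P_i(\cdot|B),P_1(\cdot|B)\big)=\frac{P_1((f-v)^+|B)}{v}\le\frac{(\tau-v)(v-1/\tau)}{v(\tau-1/\tau)}\le\frac{\tau-1}{\tau+1}=1-2\alpha.\tag{2.3}$$
Keep $\rho$ off $B$, and replace it on $B$ by its mean under $P_1(\cdot|B)$. By (2.1) the new rule has an $\mathscr S$-measurable version, and (2.2) and (2.3) give the bound. $\square$

Parts (a) and (b) bound the deficiency of $\mathscr S$ for testing problems (Torgersen (1970)) and for all finite decision problems (Le Cam (1964)), respectively. Neither bound depends on $k$.

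We now return to simple alternatives, as in (1.1). Put $\Delta_i=\{q\in\Delta:q_i=0\}$.

**THEOREM 2.4.** *Let the model be locally independent with $k\ge3$, and let $\Lambda\subset(0,1)$ be a set whose closure contains $[0,1/2]$. Each of the following conditions is equivalent to the sufficiency of $\mathscr S$.*

(a) *$\beta_{\mathscr S}(1/2;q,e_i)=\beta(1/2;q,e_i)$ for $i=1,2,3$ and all $q\in\Delta$.*

(b) *$\beta_{\mathscr S}(\alpha;q,e_i)=\beta(\alpha;q,e_i)$ for $i=2,3$, all $q\in\Delta_i$ and all $\alpha\in\Lambda$.*

PROOF. Both conditions are necessary. For the converse we use the following observation. If $a=e_i-tq$ with $t>0$ and $q\in\Delta$, and if $\beta_{\mathscr S}(\alpha;q,e_i)=\beta(\alpha;q,e_i)$ at $\alpha=P_q(H_a)$, then $a$ is preserved. Indeed, an optimal $\mathscr S$-measurable test satisfies $P_a(\varphi)\ge P_a(H_a)$.

Suppose that $\mathscr S$ is not sufficient. Since $X\in\Delta^\circ$ a.e., there is a confounded pair $(x,y)$ in $\Delta^\circ\times\Delta^\circ$. Let $z$ be its midpoint. For $q\in\Delta_i$ put
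$$a^i(q)=e_i-\frac{z_i}{\langle q,z\rangle}\,q,\qquad s_i(q)=P_q(H_{a^i(q)}),\qquad\pi_i(q)=P_i(H_{a^i(q)}),$$
and let $h_i=s_i+\pi_i-1$. Local independence makes these functions continuous. It also gives $s_i(q)<\pi_i(q)$ unless both are $0$ or both are $1$, because the likelihood ratio is strictly above its threshold on $H_{a^i(q)}$ and a.e. strictly below it elsewhere. For $i\ne j$ the vectors $a^i(e_j)$ and $a^j(e_i)$ point in opposite directions, so
$$h_i(e_j)=-h_j(e_i).\tag{2.4}$$

The form $\langle a^i(q),\cdot\rangle$ vanishes at $z$. It vanishes at $x$ only if $q$ is orthogonal to $x_iz-z_ix$, a nonzero vector whose $i$-th coordinate is $0$. By Lemma 2.1, $a^i(q)$ is therefore not preserved for a dense set of $q\in\Delta_i$.

Assume (a), and suppose $h_i(q)=0$ for some $i\le3$ and $q\in\Delta_i$. Then $s_i(q)<1/2<\pi_i(q)$. After a small change of $q$, these inequalities still hold and $a^i(q)$ is not preserved. Choose $u\in(0,1)$ such that $\tilde q=ue_i+(1-u)q$ satisfies $P_{\tilde q}(H_{a^i(q)})=1/2$. The vector $a^i(q)$ is a positive multiple of $e_i-t\tilde q$ for some $t>0$, so it is preserved by the observation above. This contradiction shows that each of $h_1,h_2,h_3$ has a constant nonzero sign. By (2.4) the three signs are pairwise opposite, which is impossible.

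Assume (b). By Lemma 2.2(a), the equality in (b) holds for all $\alpha\in(0,1/2]$. For $i=2,3$, the vector $a^i(q)$ is thus preserved whenever $s_i(q)\le1/2$; if $s_i(q)=0$, the test $0$ shows this. By density and continuity, $s_i\ge1/2$ on $\Delta_i$. Hence $h_2>0$ and $h_3>0$, contrary to (2.4). $\square$

## 3. Sharpness of the results

We need models in which $K_\alpha$ is large. The following lemma adds $k-2$ measures to a given pair. Their densities fluctuate on many scales, and this makes the probability of a tilted halfspace behave like a convex combination of two tail probabilities. For an event $B$, let $\mathscr S_B$ be the σ-algebra of events that contain $B$ or are disjoint from it.

**LEMMA 3.1.** *Let $k\ge3$ and $0<\alpha<1/2$. Under $P_0$, let $T$ be a random variable with values in $(-1,1)$, mean $0$ and a Lebesgue density. Put $dP_1=(1-T)\,dP_0$ and $dP_2=(1+T)\,dP_0$. Suppose that $B=\{t_-\le T\le t_+\}$ has positive probability and that*
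$$P_i(T<t_-)>\alpha,\qquad P_i(T>t_+)>\alpha\qquad(i=1,2).\tag{3.1}$$
*Then, after adjoining variables independent of $T$, there are $P_3,\dots,P_k$ such that the model is locally independent and $\mathscr S_B$ is $\alpha$-sufficient but not sufficient.*

PROOF. Under $P_0$, let $U$ be uniform on $(0,1)$ and $\xi$ uniform on the unit ball of $R^{k-2}$, with $T,U,\xi$ independent. For a large integer $n$ put
$$Z=e^{-3n}\xi\ \text{ on }B,\qquad Z=e^{-n(1+U)}\xi\ \text{ off }B,\qquad dP_{j+2}=(1+Z_j)\,dP_0 .$$
These are probability measures. Since $(T,Z)$ has a Lebesgue density, the model is locally independent and $X$ is not a.e. constant on $B$. So $\mathscr S_B$ is not sufficient. By Theorem 2.2(b), it remains to show that $X\in K_\alpha$ on $B$.

Up to a positive factor, $\langle a,X\rangle$ is an affine function of $(T,Z)$. It therefore suffices to prove $P_i(A)\ge\alpha$ for every $i$ and every event
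$$A=\{u(T-t_0)+\langle c,Z-z_0\rangle\ge0\},\qquad t_-\le t_0\le t_+,\quad|z_0|\le e^{-3n},$$
where $u\in R$ and $c\in R^{k-2}$. Choose $\delta\in(0,1)$ such that (3.1) remains true with $t_--\delta$, $t_++\delta$ and $\alpha+\delta$. If $c=0$, then $A$ contains one of the two tails of $T$, so $P_i(A)\ge\alpha+\delta$ for $i=1,2$.

Otherwise normalize so that $|c|=1$. Given $T=t\notin[t_-,t_+]$, the variable $\langle c,Z\rangle$ is distributed as $Y=e^{-n(1+U)}\xi_1$ under each of $P_0,P_1,P_2$. Let $F$ be its distribution function. The variable $Y$ is symmetric, and its density is at most $Ce^{2n}$, with $C$ depending only on $k$. Hence
$$P_i(A\,|\,T=t)\ge F(u(t-t_0))-Ce^{-n}\qquad(i=1,2).$$
Furthermore, $\log|Y|$ has a density bounded by $1/n$. Thus
$$|F(\lambda w)-F(w)|\le n^{-1}\log(2/\delta)\qquad\text{for all } w\in R\text{ and }\delta\le\lambda\le2 .$$
Put $\varepsilon_n=Ce^{-n}+n^{-1}\log(2/\delta)$. Integration over the two tails gives, for $i=1,2$,
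$$P_i(A)\ge F(u)\,P_i(T>t_++\delta)+F(-u)\,P_i(T<t_--\delta)-\varepsilon_n\ge\alpha+\delta-\varepsilon_n,$$
because $F(u)+F(-u)=1$.

In both cases the lower bound also holds for $P_0=(P_1+P_2)/2$, and $P_i(A)\ge P_0(A)-e^{-n}$ for $i\ge3$. Any $n$ with $\varepsilon_n+e^{-n}\le\delta$ will do. $\square$

**THEOREM 3.1.** *Let $k\ge3$, $0<\alpha<1/2$ and $\varepsilon>0$. For each of the following inequalities there is a locally independent model, with an $\alpha$-sufficient but not sufficient $\mathscr S$, in which it holds:*

(a) $\ d(P_1,P_2)>\dfrac{1-2\alpha}{1-\alpha}-\varepsilon$;

(b) $\ G(1/2;e_1,e_2)-G_{\mathscr S}(1/2;e_1,e_2)>\big(\sqrt{1/2}-\sqrt\alpha\big)^2-\varepsilon$.

PROOF. We apply Lemma 3.1 with $\mathscr S=\mathscr S_B$, and write $E_0$ for expectation under $P_0$.

(a) Fix $0<D<(1-2\alpha)/(1-\alpha)$. Then $(1-D)(1-\alpha)>\alpha$, so there is a $\gamma>\alpha$ with $(1-D)(1-\gamma)>\alpha$. Let $T_0$ equal $-1$ with probability $D/2$ and $D/(2-D)$ otherwise. Let $V$ be independent of $T_0$ and uniform on $(-1,1)$. For small $\eta>0$ put
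$$T=(1-2\eta)T_0+\eta V,\qquad B=\{T_0>0,\ 2\gamma-1\le V\le2\gamma-1+\eta\}.$$
Then $E_0T=0$, and $B$ has the form required in the lemma. As $\eta\downarrow0$, the lower and upper tail probabilities in (3.1) tend to $D+(1-D)\gamma$ and $(1-D)(1-\gamma)$ under $P_1$, and to $\gamma$ and $1-\gamma$ under $P_2$. All four limits exceed $\alpha$. Finally, $d(P_1,P_2)=E_0|T|\to D$, and $D$ may be taken arbitrarily close to its upper bound.

(b) Fix $0<\tau<1-\sqrt{2\alpha}$. Let $T$ be symmetric, with $|T|$ uniform on $(\tau-\eta\tau,\ \tau+\eta(1-\tau))$. Put $B=\{|T|\le\tau\}$, so that $P_0(B)=\tau$. As $\eta\downarrow0$, the probabilities in (3.1) tend to $(1\pm\tau)(1-\tau)/2>\alpha$. The two guessing probabilities are $(1+E_0|T|)/2$ and $(1+E_0|E_0(T|\mathscr S_B)|)/2$. Their difference is $E_0(|T|1_B)/2$, which tends to $\tau^2/2$. Now let $\tau\uparrow1-\sqrt{2\alpha}$. $\square$

Thus the constants in Corollary 2.1 and Theorem 2.3(a) are exact. For $\alpha=0.05$ they are $18/19$ and approximately $0.234$. Since $(\sqrt{1/2}-\sqrt\alpha)^2\ge(1-2\alpha)^2/8$, Theorem 2.3(b) is exact up to a factor of at most $8$. In view of Lemma 2.2(b), $1/2$ is the only single level that characterizes sufficiency in all locally independent models with a given $k\ge3$.

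The last result shows that the condition on $\Lambda$ in Theorem 2.4(b) cannot be weakened. In particular, it is essential in Theorem 2.4(a) that the null hypothesis may give weight to the alternative.

**THEOREM 3.2.** *Let $k\ge3$, and let $\Lambda\subset(0,1)$ be a set whose closure does not contain $[0,1/2]$. Then there are a locally independent model and a σ-algebra $\mathscr S$ which is not sufficient, although*
$$\beta_{\mathscr S}(\alpha;q,e_i)=\beta(\alpha;q,e_i)\quad\text{for all }\alpha\in\Lambda,\ 1\le i\le k\text{ and }q\in\Delta_i .$$

PROOF. Choose $\gamma\in(0,1/2)$ and $\varepsilon>0$ such that $\Lambda$ misses $(\gamma-\varepsilon,\gamma+\varepsilon)$. Let $\Omega$ be the disjoint union of the unit ball $\Omega_0$ of $R^k$ and a real line $\Omega_1$, and let $0<\eta\le1/2$. On $\Omega_0$, give $P_i$ the density $2\gamma(1+\eta\xi_i)$ with respect to the uniform distribution. On $\Omega_1$, let $P_i$ be $(1-2\gamma)N(i/\eta,1)$. This model is locally independent. With $B=\{\xi\in\Omega_0:|\xi|<\eta\}$, the σ-algebra $\mathscr S=\mathscr S_B$ is not sufficient.

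For $q\in\Delta_i$, a most powerful test of level $\alpha$ for $P_q$ against $P_i$ is the indicator of $H=H_{e_i-tq}$, where $t$ is chosen so that $P_q(H)=\alpha$. Suppose $H\notin\mathscr S_B$. By continuity there is a $\xi^0\in B$ with
$$1+\eta\xi_i^0=t(1+\eta\langle q,\xi^0\rangle).$$
Hence $t\ge(1-\eta^2)/(1+\eta^2)\ge1/2$, and
$$H\cap\Omega_0=\{\xi\in\Omega_0:\langle e_i-tq,\xi-\xi^0\rangle>0\}.$$
The bounding hyperplane passes within $\eta$ of the centre of the ball. So $P_q(H\cap\Omega_0)=\gamma+O(\eta)$, with a constant depending only on $k$. On $H$ the density of $P_q$ is at most $2p_i$, whence
$$P_q(H\cap\Omega_1)\le2\sum_{j\ne i}\int_{\Omega_1}\min\{p_i,p_j\}\,d\mu\longrightarrow0\qquad(\eta\downarrow0).$$
Both estimates are uniform in $i,q,t$. For small $\eta$, therefore, $H\notin\mathscr S_B$ forces $|\alpha-\gamma|<\varepsilon$, and so $\alpha\notin\Lambda$. $\square$
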